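# Sparse Crossing can memorize instead of learning: exponential lower bounds for rules with a single atom

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning generalizes by keeping a few atoms of the freest model of a task. Its algorithm, Sparse Crossing, builds those atoms by uniform random draws. Here we show that the draws can fail for an exponentially long time, even when one atom suffices.

We give a task with $n$ constants in which $O(\log n)$ random negative examples identify that atom. Suppose that every batch crosses all the positive examples in the order we list them. Then, with high probability and for $2^{\Omega(n)}$ batches, the algorithm rejects only those of the $2^{\Omega(n)}$ negative examples that it has been shown. A second task, again with all positive examples in every batch, requires work $2^{\Omega(\sqrt{n/\log n})}$ in random order and $2^{\Omega(n^{1/3})}$ in every order.

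The bounds allow pinning terms, repeated data and any simplification policy. They assume that certain single-constant atoms are kept. This is automatic when the dual is not reduced, and is otherwise enforced by a few extra true axioms. Under the same assumption, any classification task can be extended with noise and polynomially many axioms, present in every batch, so that for stretched-exponential work no readout of the label atoms does noticeably better than guessing the most frequent class.

## Introduction

Algebraic Machine Learning (AML) encodes a task as axioms of a semilattice and decomposes their freest model into atoms [1, 2]. Martin-Maroto, Abderrahaman, Méndez and de Polavieja [1] argue that small, discriminative subsets of these atoms generalize, and they compute such subsets with Sparse Crossing. They report no overfitting, and they attribute the discovery of good atoms to a feedback mechanism, the pinning terms. Later experiments find the method competitive with standard baselines [3].

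Their analysis estimates how fast false negatives disappear. For false positives, it relies on the selected atoms being few and discriminative. The available guarantee is that about one atom per negative example suffices, which a lookup table also achieves. We ask whether Sparse Crossing can be guaranteed to do better than a lookup table when the rule is simple. We show that it cannot, even for a rule with one atom.

Known lower bounds do not answer this question. With one label, Full Crossing is the sequential method for minimal hitting sets, which can be superpolynomial in every order [4, 5]. Deciding whether a list of non-redundant atoms is complete is coNP-complete [6]. These results concern all the atoms, which Sparse Crossing never computes. Learning polynomially many clauses with clauses as hypotheses is hard unless NP = RP [7], but one atom is one clause, and a clause is easy to learn [8]. To our knowledge, no lower bound was known for Sparse Crossing on an easy rule.

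We borrow three ideas. Covering a set with a random element favors elements shared by many sets, as in Pitt's algorithm for vertex cover [9]. The ancestry of an atom can be followed along the inward chains of [1]. Correctly labelled additions to a dataset can harm a learner, as in clean-label attacks [10]. The main difficulty is specific to Sparse Crossing, whose atoms split, merge and guide the atoms of later batches.

## Results

### Sparse Crossing as an operation on sets

We identify terms and atoms with sets of constants. An atom *misses* a term when the two are disjoint. A model assigns label $p$ to a term $T$, written $p\le T$, when no atom containing $p$ misses $T$.

Each batch has a list of *indicators*, which are the atoms of the dual in [1]. They come from the negative examples and from the pinning terms, the complements of atoms learned earlier. To enforce $p\le T$, the algorithm replaces each offending atom $\phi$ by unions $\phi\cup\psi$, where the partners $\psi$ are drawn at random among atoms that meet $T$. It keeps drawing until each indicator missed by $\phi$ is missed by one of the unions.

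Our proofs use the randomness of these draws. They let an all-knowing helper choose the indicators and decide which atoms to discard (**Supplementary Section 1, Definition 2**). The published algorithm is a special case (**Methods**).

### A task whose rule is one atom

Take a label $p$, a set $A$ of *signals*, and $s$ pairs of *decoys* $b_g^0,b_g^1$. The rule is that a term has label $p$ when it contains a signal. It is expressed by the atom
$$\phi^*=\{p\}\cup A.$$
The positive examples, which we call *traps*, and the negative examples are
$$T_{g,i}=\{a_i,\,b_g^0,\,b_g^1\}\quad(g\le s,\ i\le k),\qquad X_x=\{b_1^{x_1},\dots,b_s^{x_s}\}\quad(x\in\{0,1\}^s).$$
This is the task with *shared* signals. In the task with *private* signals, each trap has its own signal $a_{g,i}$.

Both tasks are easy for the learning principle of AML. After $m$ random negative examples, with probability at least $1-2s2^{-m}$, the only atom of the freest model that discriminates all of them is $\phi^*$ (**Supplementary Section 1, Theorem 2**).

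### The decoys displace the signals

When an atom misses a trap, the signal competes with the two decoys. The decoys together account for every indicator, so the signal is drawn with probability at most $3/4$, however many negative examples there are (**Supplementary Section 1, Theorem 1**). One decoy satisfies all $k$ traps of its pair, while avoiding the decoys requires all $k$ signals.

We show that atoms containing the label therefore become *full*: they acquire a decoy from every pair. A full atom misses at most one of the $2^s$ negative examples. Pinning terms do not correct this. They make the algorithm regrow subsets of earlier atoms, and a full atom offers a decoy at every trap.

Our bounds are collected in **Table 1**. In each case, with probability at least $1-2^{-s}$, every stored atom containing $p$ rejects exactly one negative example, and that example is in the training set. After $m$ negative examples, the probability of a false positive on a uniform $X_x$ is at least $1-m2^{-s}$. This holds for the master model, the union model and all their subsets.

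| Order of crossing | Signals | Constants $n$ | The model only memorizes for |
|---|---|---|---|
| As listed (**Theorem 3**) | shared | $32s+1$ | $4^s=2^{\Omega(n)}$ batches |
| Uniformly random (**Theorem 6**) | private | $\Theta(s^2\log s)$ | $4^s=2^{\Omega(\sqrt{n/\log n})}$ units of work |
| Any, even adaptive (**Theorem 6**) | private | $\Theta(s^3)$ | $4^s=2^{\Omega(n^{1/3})}$ units of work |

**Table 1. Lower bounds for a rule with one atom.** Every batch contains all the traps, and the single-constant atoms of the decoys are kept. Work counts draws and the atoms with which batches start.

The first row shows that $2^{\Omega(n)}$ examples or batches are needed. This is optimal up to the constant in the exponent. There are fewer than $2^n$ terms, and one batch containing all of them yields an exact model.

### Any classification task can be made hard

Start from any classification task, with any number of classes and any background axioms, such as the grayscale chains of [1]. Append $s$ random black or white pixels to each example, and use their constants as decoys. Then give each label its own traps, as positive axioms present in every batch.

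Every model of the original task extends to the new one with the same number of label atoms and the same predictions. Yet, if the single-constant atoms of the decoys are kept, with high probability every label atom stored within $2^{s/2}$ units of work is full. Almost every test example then produces no misses for any class. Fewest misses, logistic regression and every other readout of these atoms exceed the accuracy of the best constant guess by at most $2^{-s/2}$ (**Supplementary Section 4, Theorem 7**).

## Discussion

The results separate the learning principle of AML from its algorithm. In the tasks of **Table 1**, a perfect atom exists and a few examples identify it. The stored atoms are mature and cause no false negatives, yet they reject no unseen negative example. Maturity, trace invariance and pinning terms therefore do not imply a polynomial learning guarantee.

The cause is the uniform draw, and a bounded bias does not remove it (**Supplementary Section 4, Remark**). A greedy choice does solve our one-atom tasks. Suppose the first batch starts from all single-constant atoms, discards nothing, and has every decoy in some negative example. Then the signal is the only partner that accounts for all the indicators at once, and always taking it produces $\phi^*$. By [7], no efficient choice can learn every rule with polynomially many atoms unless NP = RP.

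These are worst-case results about the pseudocode of [1], and they do not contradict its experiments. The traps are not complete images, and they must all occur in every batch. We do not know whether similar bounds hold for complete images alone or for very small batches. We also do not know whether the last two exponents in **Table 1** are optimal.

## Methods

**Correspondence with the published algorithm.** We refer to Algorithms 1–8 of [1], with the default initial model and with random choices read as uniform.

Algorithm 4 creates a dual atom for the closure of the right-hand side of each negative duple, and one for the pinning term of each atom in the trimmed union model. These sets are our indicators. By Algorithm 2, an indicator is in the trace of an atom exactly when the atom meets it. Reduction and fractioning of the dual select a subfamily of indicators.

Algorithm 5 adds only single-constant atoms, before crossing begins. Algorithm 7 is step (c) of **Definition 2** below, and Algorithm 8 only discards atoms. Every execution is therefore a run in our sense. Its running time is at least its work, because it computes the trace of each atom with which a batch starts.

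**Keeping the decoys.** We need the atom $\{b\}$ of each decoy to remain in the master. No decoy occurs on the left of a positive duple, so crossing never removes it. Either of the following conditions prevents simplification from removing it.

1. *The dual is neither reduced nor fractioned.* The atom $\{b\}$ is in the initial union model and is never trimmed, so $C\setminus\{b\}$ is always an indicator. Only $\{b\}$ misses this indicator. Preserving the trace of $b$ therefore preserves $\{b\}$.
2. *Every batch contains the $2s$ guards $b\not\le C\setminus\{b\}$.* These duples hold in the freest model. The trace constraints keep all negative duples of a batch satisfied throughout crossing [1, Supplementary Section 4], and only $\{b\}$ discriminates its guard. In this case the dual may be reduced and fractioned.

---

The Supplementary Information has four sections. **Section 1** gives the definitions and analyzes one replacement. **Section 2** treats the listed order, **Section 3** treats arbitrary and random orders, and **Section 4** treats general classification tasks.

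## 1 Runs and traps

### 1.1 Definitions

**Definition 1.** Terms and atoms are nonempty subsets of a finite set $C$ of constants. An atom **discriminates** a duple $(T_L,T_R)$ if it meets $T_L$ and misses $T_R$. A set of atoms satisfies $T_L\le T_R$ if none of them discriminates the duple, and satisfies $T_L\not\le T_R$ otherwise. The **closure** of a term under a set of positive duples is obtained by repeatedly adding $T_L$ whenever the term contains $T_R$.

**Definition 2.** A **run** processes a sequence of batches of duples while maintaining a set of atoms, the **master**. The atoms in the master at the end of a batch become **stored**. Each batch proceeds as follows.

(a) The master starts as any set of singletons and stored atoms.

(b) Any family of **indicators** is chosen from sets of two kinds:

- closures, under the positive duples of the batch, of right-hand sides of its negative duples;
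- complements $C\setminus\psi$, where $\psi$ is a singleton or a stored atom and discriminates no positive duple of the batch.

(c) The positive duples are crossed one at a time, each at least once. To cross $(T_L,T_R)$, every atom $\phi$ that discriminates it is removed and replaced as follows. Let $D$ be the set of indicators missed by $\phi$. While $D$ is nonempty:

- choose any $I\in D$;
- **draw** a partner $\psi$ uniformly among the atoms that were in the master before this crossing, meet $T_R$ and miss $I$;
- add the **child** $\phi\cup\psi$ to the master, and delete from $D$ all indicators missed by $\psi$.

If there is no candidate partner, $I$ is simply deleted. The trace constraints of [1] exclude this case.

(d) After each crossing, any atoms may be discarded.

All choices other than the draws may depend arbitrarily on the task and on the past. The **work** is the number of draws plus the total size of the masters in step (a).

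A union of atoms that do not discriminate a duple does not discriminate it either. A crossed duple therefore remains satisfied for the rest of the batch. Step (a) allows restarts, so several independent executions can be regarded as one run.

**Definition 3.** A **task with traps** has constants $C=K\sqcup A$. The elements of $A$ are **signals**. The set $K$ contains a set $P$ of **labels** and, disjoint from $P$, the **decoys** $b_g^0,b_g^1$ for $1\le g\le s$. A **trap** is a positive duple
$$p\le\{a,b_g^0,b_g^1\},\qquad p\in P,\quad a\in A.$$
Every batch contains the same traps, at least one for each label, and may contain the guards. All its other duples use only constants of $K$. Among these, positive duples have no decoy on the left, and negative duples have at most one decoy of each pair on the right.

The task has **$k$ private signals per pair** if there are exactly $k$ traps for each label and each pair, and different traps have different signals.

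**Definition 4.** A **label atom** is an atom that contains a label. A pair is **open** in an atom that contains neither of its decoys. An atom is **open** if it has an open pair, and **full** otherwise. A batch is **clean** if all label atoms stored before it are full. A run is **guarded** if the decoy singletons are in the master at the start of every batch and are never discarded.

**Definition 5.** The **one-atom tasks** have $P=\{p\}$, and $K$ consists of $p$ and the decoys. Apart from traps and guards, batches contain only duples $p\not\le X_x$, chosen in any way and possibly repeated. The trap terms are

- $T_{g,i}=\{a_i,b_g^0,b_g^1\}$ in $\mathrm{Shared}(s,k)$, where $|A|=k$;
- $T_{g,i}=\{a_{g,i},b_g^0,b_g^1\}$ in $\mathrm{Private}(s,k)$, where $|A|=sk$.

### 1.2 Basic results

**Theorem 1.** *In a clean batch of a guarded run on a task with traps, suppose $\phi$ is being replaced at the trap $p\le\{a,b_g^0,b_g^1\}$. Conditional on everything before this replacement, the probability that $\{a\}$ is one of the partners drawn for $\phi$ is at most $3/4$.*

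*Proof.* We first show that every indicator $I$ missed by $\phi$ omits $b_g^0$ or $b_g^1$. Since $p\in\phi$, we have $p\notin I$, so $I$ does not come from a guard. If $I$ comes from another negative duple, the claim holds because closure adds no decoys. Otherwise $I=C\setminus\psi$ with $p\in\psi$. The singleton $\{p\}$ discriminates a trap, so $\psi$ is a stored label atom. It is full, and the claim follows.

Let $j$ count the singletons among $\{b_g^0\},\{b_g^1\}$ not yet drawn for $\phi$. Put $V=1$ if $\{a\}$ has been drawn, and $V=1-2^{-j}$ otherwise. Initially $V=3/4$.

Consider a draw for an indicator $I$, made before $\{a\}$ has been drawn. Some decoy $b$ of the pair lies outside $I$. The singleton $\{b\}$ is a candidate because the run is guarded. It has not been drawn before, since that would have deleted $I$.

Drawing $\{b\}$ lowers $V$ by $2^{-j}$. Drawing $\{a\}$ raises $V$ by $2^{-j}$ and is no more likely. No other outcome raises $V$. Thus $V$ is a nonnegative supermartingale. The loop is finite, so $V$ ends at $1$ with probability at most $3/4$. ∎

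**Theorem 2.** *For either one-atom task:*

*i) With probability at least $1-2s2^{-m}$ over $m$ independent uniform negative examples, $\phi^*=\{p\}\cup A$ is the only atom that discriminates all $m$ negative duples and no trap.*

*ii) In any run, every child misses some $X_x$ that has been presented. In particular, it has at most one decoy of each pair.*

*iii) A full stored label atom misses exactly one $X_x$, and that example has been presented.*

*Proof.* (i) The atom $\phi^*$ has the stated property. A given decoy is absent from all $m$ examples with probability $2^{-m}$. If every decoy occurs, an atom with the stated property contains $p$ and no decoy. To meet every trap term, it must contain all the signals.

(ii) We use induction over the draws. A child contains $p$ and misses the indicator $I$ for which it was drawn. If $I$ comes from a negative duple, it is a presented $X_x$, since $X_x$ is its own closure. Otherwise $I$ is the complement of a stored label atom $\psi$, and the child is contained in $\psi$. The singleton $\{p\}$ cannot survive a batch, so $\psi$ is an earlier child and the induction hypothesis applies.

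(iii) The atom is a child, so it misses a presented $X_x$. Being full, it contains $b_g^{1-x_g}$ for every $g$. It therefore meets $X_y$ for every $y\ne x$. ∎

It remains to prove that the stored label atoms are full.

## 2 The listed order

**Theorem 3.** *Consider a guarded run on $\mathrm{Shared}(s,30s)$ in which every batch crosses the traps in the order*
$$T_{1,1},\dots,T_{1,k},\ T_{2,1},\dots,T_{2,k},\ \dots,\ T_{s,1},\dots,T_{s,k}.$$
*With probability at least $1-2^{-s}$, every label atom stored in the first $4^s$ batches is full.*

*Proof.* Fix a clean batch and condition on its past. Call the crossings $T_{g,1},\dots,T_{g,k}$ block $g$. Say that the batch *escapes* when an open label atom containing $a_k$ is first created. We follow the batch until it escapes or ends.

**The form of the open atoms.** For a binary string $y$ of length at most $s$ and for $0\le r\le k$, put
$$\phi(y,r)=\{p\}\cup\{b_h^{y_h}:h\le |y|\}\cup\{a_1,\dots,a_r\}.$$
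We call $y$ its pattern. We claim that during block $g$ every open label atom has this form, with $|y|\in\{g-1,g\}$, and that $|y|=g-1$ at the start of the block.

Initially the only possible open label atom is $\{p\}$, so the claim holds. An atom replaced at $T_{g,i}$ has no decoy of pair $g$. It meets $T_{g,1},\dots,T_{g,i-1}$ and does not contain $a_i$. It is therefore $\phi(y,i-1)$ with $|y|=g-1$. Atoms without the label are singletons, so the possible partners and children are:

| Partner | Child |
|---|---|
| $\{a_i\}$ | $\phi(y,i)$ |
| $\{b_g^v\}$ | $\phi(yv,i-1)$ |
| an open label atom $\phi(y',r')$ | $\phi(y',\max(i-1,r'))$ |
| a full atom | a full atom |

In the third row $y$ is a prefix of $y'$, because $|y'|\ge|y|$ and the child has at most one decoy of each pair (**Theorem 2 (ii)**). The form is thus preserved within the block.

After the block, a label atom with no decoy of pair $g$ must contain $a_k$. Without an escape there is no such atom. This proves the claim. It also shows that, without an escape, all label atoms are full after block $s$.

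**The probability of an escape.** Fix $z\in\{0,1\}^s$. Let $\rho$ be the largest $r$ such that an open atom $\phi(y,r)$, with $y$ a prefix of $z$, has appeared so far in this batch. Initially $\rho=0$.

A *trial* is a crossing $T_{g,i}$ at which $i-1=\rho$ and the atom $\phi(z_1\cdots z_{g-1},i-1)$ is in the master. The trial is won if this atom draws $\{a_i\}$, and lost otherwise. In the second and third rows of the table, the child has no signal beyond those of its parents, and the patterns of its label parents are prefixes of its own. Hence $\rho$ increases only at a won trial, and then by one.

After a lost trial, no atom with pattern $z_1\cdots z_{g-1}$ remains, since it would contain $a_i$ with $i>\rho$. None can reappear in this block, because it would need a parent with the same pattern. Each block therefore has at most one lost trial.

Let $\ell\le s$ count the lost trials. By **Theorem 1**, the quantity $(9/8)^\rho\,2^{-\ell}$ is a supermartingale, because
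$$\tfrac34\cdot\tfrac98+\tfrac14\cdot\tfrac12<1.$$
It starts at $1$. Since $(9/8)^6>2$ and $k=30s$,
$$\Pr[\rho\text{ reaches }k]\le 2^s(8/9)^{30s}\le16^{-s}.$$

An escape makes $\rho$ reach $k$ for some $z$, so it has probability at most $2^s16^{-s}=8^{-s}$. The first batch is clean, and a clean batch without an escape leaves the next one clean. Summing over $4^s$ batches gives the result. ∎

## 3 Arbitrary and random orders

In other orders, unions can combine signals collected at different pairs. With private signals, we show that a union can help a line of descent only a limited number of times.

**Theorem 4.** *In a run on a task with private signals:*

*i) Every atom without a label is a singleton or a subset of $K$.*

*ii) In a clean batch, before the trap with signal $a$ is first crossed, no open atom of the master other than $\{a\}$ contains $a$.*

*Proof.* (i) A child without a label has parents without labels. It was not created at a trap, since an atom replaced at a trap has a label. Each parent therefore meets one side of a duple contained in $K$, and is not a signal singleton. By induction both parents are subsets of $K$.

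(ii) This holds at the start of the batch by (i) and cleanness. An open child has open parents. By induction, if it contains $a$, one of its parents is $\{a\}$. But $\{a\}$ meets neither side of any positive duple other than its own trap. ∎

**Theorem 5.** *Let $u$ and $W$ be positive integers. Consider a guarded run, with any order of crossing, on a task with $k\ge u|K|$ private signals per pair. With probability at least $1-W(3/4)^u$, every label atom stored within work $W$ is full.*

*Proof.* **Streaks.** Each unit of work puts an atom $\lambda$ in the master. Follow it through the subsequent crossings of the batch:

- If $\lambda$ does not discriminate the duple, leave it unchanged.
- If it discriminates a trap and draws the signal singleton $\{a\}$, count a *win* and continue with $\lambda\cup\{a\}$.
- If it is replaced without a win, or is discarded, stop.

Call this sequence a *streak*. By **Theorem 1** and successive conditioning, a streak in a clean batch reaches $u$ wins with probability at most $(3/4)^u$.

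Let $E$ be the event that no streak started in a clean batch by one of the first $W$ units of work reaches $u$ wins. Then
$$\Pr[E]\ge1-W(3/4)^u.$$

**Chains.** Suppose an open label atom is stored within work $W$, and consider the first batch in which this happens. That batch is clean. We trace the atom backwards, choosing a label atom $\lambda_t$ of the master after each crossing $t$.

If $\lambda_t$ was already present before crossing $t$, put $\lambda_{t-1}=\lambda_t$. Otherwise write $\lambda_t=\phi\cup\psi$, where $\phi$ was replaced and $\psi$ was its partner. Put $\lambda_{t-1}=\phi$ if $\phi$ has a label, and $\lambda_{t-1}=\psi$ if it does not.

The chain is increasing, so all its atoms are open. Since the batch is clean, $\lambda_0=\{p\}$ for some label $p$. Call each change along the chain that is not a win a *jump*. Every jump adds a constant of $K$, as the following cases show.

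- *The duple is a trap.* Then $\lambda_{t-1}=\phi$, and this is the first crossing of that trap. The partner is open and is not the signal singleton. By **Theorem 4 (ii)**, it meets the trap term in a decoy, which $\phi$ lacks.
- *The duple is not a trap, and $\lambda_{t-1}=\phi$.* The partner meets $T_R\subseteq K$, while $\phi$ misses it.
- *The duple is not a trap, and $\lambda_{t-1}=\psi$.* Here $\phi$ has no label and meets $T_L\subseteq K$, so $\phi\subseteq K$ by **Theorem 4 (i)**. Since $\lambda_t\ne\psi$, a constant of $K$ is added.

There are thus at most $|K|-1$ jumps. They cut the chain into at most $|K|$ stretches, each of which is an initial part of a streak.

Let $g$ be an open pair of the stored atom. Consider the first crossing of any of the $k$ traps with label $p$ and pair $g$. The current atom of the chain contains $p$ and neither decoy. By **Theorem 4 (ii)** it lacks the signal, so it must change. A jump would add a decoy of pair $g$, so the change is a win.

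The chain therefore has at least $k$ wins, and some stretch has at least $k/|K|\ge u$ of them. This is impossible on $E$. ∎

**Theorem 6.** *Consider a guarded run on $\mathrm{Private}(s,k)$, and let $H_s=\sum_{j=1}^s1/j$. Assume one of the following:*

*i) $k=8s(2s+1)$, with any order of crossing;*

*ii) $k=\lceil32sH_s\rceil+1$, and the order of first crossings in each batch is uniformly random, sampled in advance of the run.*

*Then, with probability at least $1-2^{-s}$, every label atom stored within work $4^s$ is full.*

*Proof.* Put $u=8s$ and $W=4^s$, so that $W(3/4)^u\le0.41^s$. Part (i) is **Theorem 5** with $|K|=2s+1$.

For (ii), let $w_j=\lceil4us/j\rceil$. Call an order of the $sk$ traps *balanced* if, for every nonempty set $G$ of pairs, every $w_{|G|}$ consecutive traps include at least $u$ whose pair is in $G$.

For a fixed $G$ and a fixed window, this count is hypergeometric with mean $\mu\ge4u$. A hypergeometric variable $Y$ with mean $\mu$ satisfies the Chernoff bound
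$$\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2},$$
because its moment generating function is at most that of the corresponding binomial [11, Theorem 4]. With $\delta=3/4$, the count is below $u$ with probability at most $e^{-u}$. An order is thus unbalanced with probability at most $2^s\,sk\,e^{-u}$.

At most $W$ batches start within work $W$, and $sk\le33s^3\le33^s$. The probability that one of their orders is unbalanced is therefore at most
$$(4\cdot2\cdot33\,e^{-8})^s\le0.09^s.$$

Assume that all these orders are balanced and that the event $E$ in the proof of **Theorem 5** holds. The bound on $\Pr[E]$ and the construction of the chain did not use the size of $k$. Suppose an open label atom is stored, and take its chain.

Every jump now occurs at a trap and reduces the number of open pairs. There are at most $s-1$ jumps, and the stretches have distinct numbers of open pairs between $1$ and $s$.

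In a stretch whose set of open pairs is $G$, each first crossing of a trap with pair in $G$ is a win. The stretch has fewer than $u$ wins, so it spans at most $w_{|G|}-1<4us/|G|$ first crossings. Counting all the first crossings gives
$$sk\le(s-1)+4usH_s<s(32sH_s+1)\le sk,$$
a contradiction. The total probability of failure is at most $0.41^s+0.09^s\le2^{-s}$. ∎

**Theorems 3** and **6**, combined with **Theorem 2 (iii)**, give **Table 1**.

## 4 General classification tasks

Consider a task over constants $C_0$ with labels $P\subseteq C_0$. Its axioms are example duples, of the form $p\le U$ or $p\not\le U$, and arbitrary background duples over $C_0$.

Its **$s$-extension** adds $s$ pairs of new decoys and replaces each example term $U$ by $U\cup X_x$. For test examples, $x$ is uniform and independent of everything else. The extension also adds to every batch the guards and the traps, with
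$$k=8s(|C_0|+2s)$$
private signals per pair. The traps are supplied as positive duples only. The number of new constants, and of new axioms, is $2s+|P|sk$.

**Theorem 7.** *Let $\pi$ be the probability of the most frequent class in the test distribution.*

*i) Every atomized model of the original task gives a model of the $s$-extension with the same number of label atoms and the same misses by label atoms on every example.*

*ii) Let $W\le4^s$, and consider any guarded run on the $s$-extension. With probability at least $1-2^{-s}$, the following holds for the label atoms stored within work $W$. Every classifier that sees a test term only through which of these atoms miss it has accuracy at most $\pi+W2^{-s}$.*

*Proof.* (i) Add to each atom all the signals of the labels it contains. Add also the singletons of the new constants, which discriminate no positive duple. The traps and guards now hold. Example terms and background duples contain no signals, and the enlarged atoms contain no decoys. The enlarged atoms therefore discriminate the same example and background duples as before.

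(ii) The extension is a task with traps in which $|K|=|C_0|+2s$. By **Theorem 5** with $u=8s$, all label atoms stored within work $W$ are full, except with probability at most $0.41^s\le2^{-s}$. There are at most $W$ of them.

A full atom misses $U\cup X_x$ for at most one value of $x$. Except with probability at most $W2^{-s}$ over the test example, none of these atoms misses it. The classifier then agrees with the constant classifier that returns its answer for "no misses", whose accuracy is at most $\pi$. ∎

Both readouts of [1] are covered, since atoms without labels are removed there before classification.

**Remark.** Suppose the probabilities of the candidates in each draw may differ by a factor of at most $\beta\ge1$, and put $\varepsilon=(1+\beta)^{-2}$. Taking $V=1-(1+\beta)^{-j}$ proves **Theorem 1** with $1-\varepsilon$ in place of $3/4$. **Theorems 3, 6** and **7** then hold with $k$ multiplied by $\lceil1/\varepsilon\rceil$. In their proofs, replace $9/8$ by $1+\varepsilon/2$ and multiply $u$ by $\lceil1/\varepsilon\rceil$.
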